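\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{The Operator Norm of the Covariance as a Computational Barrier in Robust and Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bounds of filtering estimators for sparse regression with outliers contain the operator norm of the covariance, although the minimax rate involves only its sparse eigenvalues.
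We construct examples in which every sparse eigenvalue is arbitrarily close to one and efficient estimators still pay the operator norm in full.
For Gaussian covariates and sparsity $s$, this holds up to nearly $s^4$ samples, and the exponent four is sharp.
For covariates with slightly fewer than four moments, no polynomial sample size removes the operator norm.
The lower bounds are reductions from a planted problem, for which we prove a low-degree lower bound. We also show that statistical query arguments cannot detect this barrier.
\end{abstract}

\section{Introduction}
The theory of sparse estimation usually restricts the covariance $\Sigma$ of the covariates only along sparse or nearly sparse directions. The lasso needs bounded variances and a restricted eigenvalue condition \cite{RWY}, and the same is true when some responses are outliers \cite{DT}. Large eigenvalues along dense directions, as in factor models, do no harm. When the covariates also contain outliers, the known guarantees for filtering estimators involve the whole spectrum of $\Sigma$. We ask whether this is necessary.

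Consider $n$ independent and identically distributed (i.i.d.) samples from the model
\begin{align}\label{model}
y_i=x_i^\top\beta^*+\xi_i,\qquad x_i\in\R^d,\quad \E x_i=0,\quad \E x_ix_i^\top=\Sigma,
\end{align}
where $\beta^*$ is $s$-sparse, that is, it has at most $s$ non-zero entries. An adversary inspects the samples and replaces at most $o$ of them. We observe the result $\{X_i,Y_i\}_{i=1}^n$. Let $\mc O$ be the set of replaced indices, let $\mc I$ be its complement, and let $\eps=o/n$.

Sasai \cite{Sas} gave a polynomial-time estimator for heavy-tailed covariates and noises when $n\gtrsim s^2\log d$. Its error is of order $\sqrt{s\log d/n}+\sqrt\eps$, with a constant that depends on both extreme eigenvalues of $\Sigma$. Sasai and Fujisawa \cite{SF} replaced the smallest eigenvalue by restricted ones and obtained
\begin{align}\label{known}
\|\hat\beta-\beta^*\|_2\lesssim\sqrt{\frac{s\log d}{n}}+\sqrt{\|\Sigma\|_\op\,\eps}.
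\end{align}
Liu and Novikov \cite{LN} weakened the moment conditions and removed a restriction on the size of $\beta^*$, but their bounds also depend on the condition number. In \cite{Sas,SF}, the operator norm enters as an upper bound on the value of a semidefinite relaxation of sparse principal component analysis (PCA). One might therefore hope that another algorithm could replace it by the largest sparse eigenvalue.

We examine this under the restricted isometry condition
\begin{align}\label{rip}
\Sigma\succeq(1-\eta)I,\qquad w^\top\Sigma w\le(1+\eta)\|w\|_2^2\quad\text{for all $3s$-sparse }w,
\end{align}
where $\eta>0$ is an arbitrarily small constant. The next theorem summarizes the results of Section \ref{sec:results}. Parts (a) and (b) are conditional on the hardness of one planted problem (Assumption \ref{a:hard}). Parts (c) and (d) are unconditional.

\begin{theorem}\label{t:informal}
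Fix $q\in[3,4)$, let $\eps\ge s^{-(4-q)/50}$, and let the noise be Gaussian and independent of the covariates. Consider only covariances that satisfy \eqref{rip}.
\begin{itemize}
\item[(a)] Let $s\le n\le s^q$ and $3\le\Lambda\le1/\eps$. For Gaussian covariates with $\|\Sigma\|_\op\le\Lambda$, no polynomial-time estimator has error $\sqrt{\Lambda\eps}/32$.
\item[(b)] For covariates whose $L_q$ and $L_2$ norms are equivalent in every direction and with $\|\Sigma\|_\op\le9/\eps$, no polynomial-time estimator has error $1/10$. This holds for every polynomial sample size and every inverse polynomial noise level.
\item[(c)] For covariates with certifiable finite kurtosis and bounded eighth moments of the coordinates, including Gaussian covariates, $n\gtrsim s^4\log d$ samples suffice for error $O(\sqrt{s\log d/n}+\eps^{3/4})$ in polynomial time, whatever $\|\Sigma\|_\op$ is.
\item[(d)] For Gaussian covariates, a statistical query algorithm with tolerance $1/(3s)$ and polynomially many queries has error $O(\sqrt\eps\log d)$, whatever $\|\Sigma\|_\op$ is.
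\end{itemize}
\end{theorem}

By (a), the second term of \eqref{known} cannot be improved by more than a constant factor, although the minimax rate is at most $\sqrt{s\log d/n}+\eps$ for every $\Lambda$ (Remark \ref{r:minimax}). For $\Lambda=1/\eps$, even a polynomially small fraction of outliers prevents consistent efficient estimation.

The closest earlier lower bounds are the statistical query bounds of \cite{LN}, and of \cite{DKKPP} for the mean. They show that about $s^4$ samples are needed to go \emph{below} $\sqrt\eps$, on instances where $\sqrt\eps$ itself is reached with about $s^2$ samples. The barrier at $s^2$ is studied in \cite{DKS17,BB}. Without sparsity, Adil et al.\ \cite{ABCS}, extending \cite{DKS19}, proved lower bounds that grow with the condition number. The covariances in these works are rank-one perturbations of the identity along the signal. For a sparse signal, their condition number equals their sparse condition number, so they do not separate the two quantities. Part (d) shows that (a) cannot be obtained from any statistical query lower bound once $\Lambda\gg\log^2d$ and $n\gg s^2$.

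Our outliers raise the variance along $\beta^*$ from $1$ to about $\Lambda$. They could be exposed by finding this sparse direction of large variance, or by examining fourth moments. We block both routes with two planted problems that share one hidden vector. The first places $\beta^*$ in an otherwise random subspace of dimension $m$ slightly below $s^2$, on which the observed variance is nearly constant. The second hides the outliers inside this subspace until $n\approx m^2$. The two quadratic gaps compose to give $s^4$.

Section \ref{sec:method} contains the constructions and the precise results. Section \ref{sec:key} states the key propositions and derives the theorems from them. Section \ref{sec:proofs} proves the propositions.

\section{Method}\label{sec:method}
For the lower bounds, fix $q\in[3,4)$, let $s\to\infty$, and let $d\ge s^2$ be polynomially bounded in $s$. Define
\begin{align}\label{par}
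a=\frac{4-q}{50},\quad m=\lfloor s^{2-16a}\rfloor,\quad d_0=\lfloor s^{2-14a}\rfloor,\quad N=\lfloor s^q\rfloor,\quad \rho=\frac{s}{2d_0}.
\end{align}
For parameters $p\in[s^{-a}/8,1/8]$ and $\mu\in(0,1)$, define
\begin{align}\label{kappa}
\kappa=1+\frac{(1-p)\mu^2}{p}\le\frac1p,\qquad\theta=\frac{\mu^2}{p\kappa}\in(0,1).
\end{align}
``With high probability'' means with probability tending to one. The letters $C$ and $c$ denote positive constants that may change from line to line. Algorithms may use real arithmetic and Gaussian random variables. Let $T_s$ keep the $s$ entries of a vector that are largest in absolute value and set the others to zero.

Algorithm \ref{alg:red} turns an estimator into a test. Its input is described in Sections \ref{sec:mm} and \ref{sec:test}, and its first step in Section \ref{sec:embed}. Section \ref{sec:filter} describes the estimator for the upper bound.

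\begin{algorithm}[H]
\caption{REDUCTION}\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{d\times m}$, $\{z_i,y_i\}_{i=1}^N\subset\R^m\times\R$, and an estimator
\STATE Generate $\{X_i,Y_i\}_{i=1}^n$ by EMBED or by RESAMPLE.
\STATE Run the estimator on these data to obtain $\hat\beta$.
\STATE Let $\Pi$ be the orthogonal projection onto the column space of $A$.
\STATE Return ``planted'' if $\|\Pi\,T_s(\hat\beta)\|_2>\|T_s(\hat\beta)\|_2/2$, and ``null'' otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{MATCH-MOMENTS}\label{sec:mm}
This procedure draws a response $y$, a clean scalar covariate $t^\circ$ and a contaminated version $t$. Matching three moments conditionally on the response is an idea of \cite{DKS19}, also used in \cite{ABCS}. We implement it with a three-point law.

Draw $y,g\sim N(0,1)$ independently, and put $\alpha=\sqrt p\,y$. If $|\alpha|>1$, draw $U\sim N(0,1)$. If $|\alpha|\le1$, let $r_-<r_+$ be the roots of
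\begin{align}\label{quad}
Q(r)=r^2-\alpha(p^{-1}-1)r-p^{-1},
\end{align}
and draw $U$ from the law on $\{r_-,\alpha,r_+\}$ with mean zero and variance one. In both cases $U$ is drawn independently of $g$. Return $y$ and
\[
t=\sqrt\theta\,U+\sqrt{1-\theta}\,g,\qquad t^\circ=\sqrt\theta\,\alpha+\sqrt{1-\theta}\,g.
\]

\subsection{The planted problem}\label{sec:test}
We observe $a_1,\dots,a_{d_0},z_1,\dots,z_N\in\R^m$ and $y_1,\dots,y_N\in\R$. Under the null law $\QQ$, all entries are independent $N(0,1)$. Under the planted law $\PP$, we draw $u$ uniformly from the unit sphere of $\R^m$ and set
\begin{align}\label{planted}
a_j=b_ju+(I-uu^\top)g_j,\qquad z_i=t_iu+(I-uu^\top)g_i'.
\end{align}
Here $g_j,g_i'\sim N(0,I_m)$, and $b_j$ is $N(0,1/\rho)$ with probability $\rho$ and zero otherwise. The triples $(y_i,t_i,t_i^\circ)$ come from MATCH-MOMENTS. All these draws are independent. The matrix $A$ has rows $a_1^\top,\dots,a_{d_0}^\top$, followed by $d-d_0$ zero rows.

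The matrix $A$ alone is an instance of the planted sparse vector problem \cite{HSSS,MW}, in its conjecturally hard range $m\rho\gg\sqrt{d_0}$. The pairs $(z_i,y_i)$ alone form a hidden direction problem of the type introduced in \cite{DKS17}, with $N\ll m^2$.

\subsection{EMBED and RESAMPLE}\label{sec:embed}
Let $B=\sqrt{\kappa d_0}\,A(A^\top A)^{-1}$, and draw $\omega_i\sim N(0,I_d)$ independently. For $n\le N$, EMBED returns
\[
X_i=Bz_i+(I-\Pi)\omega_i,\qquad Y_i=y_i .
\]
For any $n$ and a noise level $\sigma$, RESAMPLE draws independent uniform indices $J_i\in\{1,\dots,N\}$, uniform signs $e_i$ and $g_i''\sim N(0,1)$, and returns
\[
X_i=e_iBz_{J_i}+(I-\Pi)\omega_i,\qquad Y_i=e_iy_{J_i}+\sigma g_i''.
\]
Treating a finite hard instance as a population is a standard device in learning theory \cite{DLS}.

\subsection{QUARTIC-FILTER}\label{sec:filter}
The estimator for the upper bound keeps the three stages of \cite{Sas}: pruning, weighting and penalized Huber regression. Its weighting stage is a filter in the sense of \cite{DKKLMS}. The filter compares the fourth moment of the weighted data with the square of their own second moment, so it needs no upper bound on $\Sigma$.

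Let $\gamma=\sqrt{\log(d/\delta)/n}$ and $\tau=\gamma^{-1/4}$. A tilde denotes clipping of each coordinate to $[-\tau,\tau]$. For $w\in[0,1]^n$, define the forms
\[
S_w(v)=\frac1n\sum_{i=1}^nw_i(\tilde X_i^\top v)^2,\qquad M_w(v)=\frac1n\sum_{i=1}^nw_i(\tilde X_i^\top v)^4 .
\]
Let $\mathfrak L$ be the set of linear functionals $\mc L$ on quartic forms in $v\in\R^d$ that are non-negative on squares of quadratic forms and satisfy $\sum_{j_1,\dots,j_4}|\mc L(v_{j_1}v_{j_2}v_{j_3}v_{j_4})|\le1$. Linear optimization over $\mathfrak L$ is a semidefinite program of polynomial size. Let $H$ be the Huber loss, with $H(0)=0$ and derivative $h(t)=\max\{-1,\min\{t,1\}\}$.

\begin{algorithm}[H]
\caption{QUARTIC-FILTER}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE $\{X_i,Y_i\}_{i=1}^n$ and tuning parameters $K,C_1,\lambda_o,\lambda_s$
\STATE Set $w=(1,\dots,1)$.
\STATE Find $\mc L\in\mathfrak L$ that maximizes $\mc L(M_w-8K^4S_w^2)$ up to an additive error $C_1\gamma$.
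\STATE If the value found exceeds $4C_1\gamma$, put $f_i=\mc L((\tilde X_i^\top v)^4)$, multiply each $w_i$ by $1-f_i/\max_{j:w_j>0}f_j$, and go to step 2.
\STATE Return a minimizer $\hat\beta$ of $\frac1n\sum_iw_i\lambda_oH\big((Y_i-\tilde X_i^\top\beta)/\lambda_o\big)+\lambda_s\|\beta\|_1$.
\end{algorithmic}
\end{algorithm}

\subsection{Results}\label{sec:results}
We first show that low-degree polynomials \cite{Hop,KWB} fail on the planted problem.

\begin{theorem}\label{t:ld}
Let $f\in L_2(\QQ)$ be a polynomial of degree at most $s^a$ in the entries of $\{a_j\}$ and $\{z_i\}$, whose coefficients are arbitrary functions of $\{y_i\}$. For large $s$,
\[
(\E_\PP f-\E_\QQ f)^2\le Cs^{-a}\,\mathrm{Var}_\QQ f .
\]
\end{theorem}

We say that a test \emph{distinguishes} $\PP$ from $\QQ$ if its probability of returning ``planted'' tends to zero under $\QQ$ and is eventually at least $0.6$ under $\PP$.

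\begin{assumption}\label{a:hard}
If $1/(1-\mu^2)$ is polynomially bounded in $s$, no randomized polynomial-time test that is given $p$ and $\mu$ distinguishes $\PP$ from $\QQ$.
\end{assumption}

\begin{remark}
Theorem \ref{t:ld} is evidence for Assumption \ref{a:hard}, but it does not prove it. Low-degree bounds do not imply hardness in general \cite{Mao,JV}, and we have no reduction from planted clique. The condition on $\mu$ keeps the Gaussian component of $t$ at least inverse polynomial in size, outside the nearly noiseless range of known lattice algorithms \cite{ZSWB}.
\end{remark}

\begin{definition}
Fix $\eta\in(0,1/4]$. In the following two classes of models \eqref{model}, $\Sigma$ satisfies \eqref{rip} and $\|\Sigma\|_\op\le\Lambda$, the vector $\beta^*$ is $s$-sparse with $\|\beta^*\|_2\le2$, and $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$.
\begin{itemize}
\item In $\mc G(\Lambda)$, $x_i$ is Gaussian and $0<\sigma\le1$.
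\item In $\mc H_q(\Lambda,\sigma)$, $x_i$ is symmetric and $\|x_i^\top w\|_{L_r}\le5\|x_i^\top w\|_{L_2}$ in three cases: $r=q$ and $w$ is arbitrary; $r=4$ and $w$ is $3s$-sparse; $r=8$ and $w$ is a coordinate vector.
\end{itemize}
An estimator \emph{has error $\Delta$} on a class if, for every model in the class and every adversary, $\|\hat\beta-\beta^*\|_2\le\Delta$ with probability at least $2/3$. The estimator may know $s,o,\Lambda$ and $\sigma$.
\end{definition}

The following is our main theorem.

\begin{theorem}\label{t:main}
Let $n\ge s$ be polynomially bounded in $s$, let $\eps\ge s^{-a}$, and put $p=\eps/8$.
\begin{itemize}
\item[(a)] Let $n\le s^q$, $3\le\Lambda\le1/\eps$ and $\mu=\sqrt{\Lambda\eps}/4$. If an estimator has error $\sqrt{\Lambda\eps}/32$ on $\mc G(\Lambda)$, then REDUCTION with EMBED distinguishes $\PP$ from $\QQ$.
\item[(b)] Let $\sigma\le1$ with $1/\sigma$ polynomially bounded, and let $\mu^2=1-\sigma^2p^2$. If an estimator has error $1/10$ on $\mc H_q(9/\eps,\sigma)$, then REDUCTION with RESAMPLE distinguishes $\PP$ from $\QQ$.
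\end{itemize}
Under Assumption \ref{a:hard}, neither estimator can run in polynomial time.
\end{theorem}

The models in (a) satisfy the distributional assumptions of \cite{Sas}. Since $\|\beta^*\|_1\le2\sqrt s$, they also satisfy its restriction on $\beta^*$ when $n\gtrsim s^2\log d$. The models in (b) satisfy the moment conditions under which \cite{LN} obtain error $O(\sigma\sqrt\eps)$ for a bounded condition number.

\begin{remark}\label{r:minimax}
Both classes are statistically easy, by the regression depth argument of \cite{Gao}. Let $\hat\beta$ be an $s$-sparse minimizer of
\[
\sup_{v\ 2s\text{-sparse}}\ \frac1n\sum_i\mathrm{sgn}(Y_i-X_i^\top\beta)\,\mathrm{sgn}(X_i^\top v).
\]
By the Vapnik--Chervonenkis inequality, with high probability all these averages are within $\Delta=C\sqrt{s\log d/n}+2\eps$ of their expectations under \eqref{model}. At $\beta=\beta^*$ the expectations vanish. For another $\beta$ and $v=\beta^*-\beta$, the expectation is $\E\{2\Phi(|x_i^\top v|/\sigma)-1\}$, where $\Phi$ is the normal distribution function. This is at least $c\min\{1,\|v\|_2/\sigma\}$ by the Paley--Zygmund inequality. Hence $\|\hat\beta-\beta^*\|_2\le C\sigma\Delta$ whenever $\Delta$ is below a constant, for every $\Lambda$.
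\end{remark}

Next we show that the exponent four is sharp. We use the assumptions of \cite{Sas}, with the kurtosis bound made certifiable as in \cite{KKM,BP,LN}. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

\begin{assumption}\label{a:up}
We have $d\ge3$ and
\begin{itemize}
\item[(i)] $\max_j\E x_{ij}^8\le\nu^8$, $\Sigma\succeq\lambda_\Sigma^2I$ with $\lambda_\Sigma>0$, and $K^4\|v\|_\Sigma^4-\E(x_i^\top v)^4$ is a sum of squares of quadratic forms in $v$;
\item[(ii)] $\E|\xi_i|\le\sigma$, and $\E h(\xi_i/\lambda_o)x_i=0$ for a given $\lambda_o\ge16K^4\sigma>0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:up}
Suppose that Assumption \ref{a:up} holds, and let $\delta\in(0,1)$. There is a constant $C$, depending only on $K,\nu,\lambda_\Sigma$, such that the following holds for $n\ge Cs^4\log(d/\delta)$ and $\eps\le1/C$. With the tuning parameters of Section \ref{sec:key}, with probability at least $1-\delta$, QUARTIC-FILTER solves at most $n+1$ semidefinite programs and returns $\hat\beta$ with
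\[
\|\hat\beta-\beta^*\|_\Sigma\le C\lambda_o\left(\sqrt{\frac{s\log(d/\delta)}{n}}+\eps^{3/4}\right).
\]
\end{theorem}

Liu and Novikov \cite{LN} obtained the term $\eps^{3/4}$ for a bounded condition number and $n\gtrsim s^4\log d/\eps^3$.

Finally, recall that a statistical query of tolerance $t$ to a law $P$ is a function $\varphi$ with values in $[-1,1]$, answered by any number within $t$ of $\E_P\varphi$. Tolerance $t$ corresponds to about $t^{-2}$ samples. Computation between queries is not charged.

\begin{theorem}\label{t:sq}
Let $\eps\ge1/s$ and $d\ge3$, and let $P$ be within total variation distance $\eps$ of a model in $\mc G(\infty)$. With $O(sd^2)$ queries of tolerance $1/(3s)$, one can find $\hat\beta$ such that $\|\hat\beta-\beta^*\|_2\le C\sqrt\eps\log d$.
\end{theorem}

\begin{remark}
One case remains open: $n\ge s^4$ and covariates whose kurtosis is bounded in every direction but not certifiably so. Theorem \ref{t:main}(b) reaches every exponent $q<4$, but not $q=4$.
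\end{remark}

\section{Key propositions}\label{sec:key}
Let $\phi_j$ be the Hermite polynomials, orthonormal for $N(0,1)$. With $b_1$ as in \eqref{planted}, define
\[
A_j=\{\E\phi_j(b_1)\}^2,\qquad B_j=\E\big(\E[\phi_j(t)\mid y]\big)^2 .
\]
The first two propositions concern the planted problem.

\begin{proposition}\label{p:mm}
The three-point law in MATCH-MOMENTS exists, and $t\ne t^\circ$ with probability at most $2p$. The variables $\sqrt\kappa\,t^\circ\sim N(0,1)$ and $y-\mu\sqrt\kappa\,t^\circ\sim N(0,1-\mu^2)$ are independent. Moreover, $A_j=B_j=0$ for $1\le j\le3$, and for $j\ge4$,
\[
A_j\le\rho^2(Cj/\rho)^j,\qquad B_j\le(Cj/p)^j .
\]
\end{proposition}

\begin{proposition}\label{p:herm}
Let $f$ be as in Theorem \ref{t:ld}, let $D=\lfloor s^a\rfloor$, and let $c_k$ be the coefficient of $\zeta^k$ in the formal series $(1+\sum_{j\ge1}A_j\zeta^j)^{d_0}(1+\sum_{j\ge1}B_j\zeta^j)^N$. Then
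\[
(\E_\PP f-\E_\QQ f)^2\le\mathrm{Var}_\QQ f\cdot\sum_{k=1}^Dc_k\,(k/m)^{k/2}.
\]
\end{proposition}

The next two propositions identify the regression models behind EMBED and RESAMPLE.

\begin{proposition}\label{p:embed}
Under $\QQ$, with high probability, $\|\Pi w\|_2\le\|w\|_2/2$ for all $s$-sparse $w$.

Under $\PP$, with high probability over $(A,u)$, there are $F\in\R^{d\times m}$ and an $s$-sparse $\beta^*$, depending only on $(A,u)$, with the following properties for a sequence $\eta_s\to0$.
\begin{itemize}
\item[(i)] $\Pi\beta^*=\beta^*$ and $\big|\|\beta^*\|_2/\mu-1\big|\le\eta_s$.
\item[(ii)] $\Sigma=FF^\top+I-\Pi$ satisfies \eqref{rip} with $\eta_s$ in place of $\eta$, and $\|\Sigma\|_\op\le(1+\eta_s)\kappa$.
\item[(iii)] Given $(A,u)$, there are mutually independent $\bar z_i\sim N(0,I_m)$ and $\xi_i\sim N(0,1-\mu^2)$ such that $y_i=(F\bar z_i)^\top\beta^*+\xi_i$ for all $i$, and $Bz_i=F\bar z_i$ whenever $t_i=t_i^\circ$.
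\end{itemize}
\end{proposition}

\begin{proposition}\label{p:res}
Take the parameters of Theorem \ref{t:main}(b). With high probability over an instance from $\PP$, the law of one sample of RESAMPLE, given the instance, is within total variation distance $4p$ of a model in $\mc H_q(9/\eps,\sigma)$. Its coefficient vector is the $\beta^*$ of Proposition \ref{p:embed}.
\end{proposition}

For Theorem \ref{t:up}, constants may depend on $K,\nu,\lambda_\Sigma$. Define
\[
\ell_v(x,y)=\lambda_oH\Big(\frac{y-\tilde x^\top(\beta^*+v)}{\lambda_o}\Big)-\lambda_oH\Big(\frac{y-\tilde x^\top\beta^*}{\lambda_o}\Big).
\]

\begin{proposition}\label{p:filter}
Suppose that Assumption \ref{a:up} holds, $\gamma\le1$, $K^4\eps\le1/32$, and $C_1$ is a sufficiently large constant. The filter makes at most $n$ updates. With probability at least $1-\delta/2$, its final weights satisfy, for all $v$,
\[
\Big|\frac1n\sum_iw_i\ell_v(X_i,Y_i)-\frac1n\sum_i\ell_v(x_i,y_i)\Big|\le C\eps^{3/4}\big(\|v\|_\Sigma+\gamma^{1/4}\|v\|_1\big).
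\]
\end{proposition}

\begin{proposition}\label{p:loss}
Suppose that Assumption \ref{a:up} holds and $\gamma\le1$. Fix $R>0$ and $0<r\le\lambda_o/(6K^2)$. With probability at least $1-\delta/2$, for all $v$ with $\|v\|_\Sigma\le r$ and $\|v\|_1\le R$,
\[
\frac1n\sum_i\ell_v(x_i,y_i)\ge\frac{\|v\|_\Sigma^2}{4\lambda_o}-C\gamma(R+\sqrt s\,r).
\]
\end{proposition}

The last proposition supplies gradients for Theorem \ref{t:sq}.

\begin{proposition}\label{p:sq}
In the setting of Theorem \ref{t:sq}, after $O(sd^2)$ initial queries the following is possible. Given an $s$-sparse $\beta$ with $\|\beta-\beta^*\|_2\le2$, a further $d$ queries yield $\hat g$ such that $|v^\top\{\hat g-\Sigma(\beta^*-\beta)\}|\le C\sqrt\eps\log d$ for all $3s$-sparse unit vectors $v$.
\end{proposition}

\subsection{Proofs of the main theorems}
\subsubsection{Proof of Theorem \ref{t:ld}}
For large $s$ we have $d_0\rho^2=s^2/(4d_0)\ge1$. Thus, for $4\le j\le D$, Proposition \ref{p:mm} gives
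\[
d_0A_j\le\big\{CD\rho^{-1}(d_0\rho^2)^{1/4}\big\}^j,\qquad NB_j\le\big(CDN^{1/4}/p\big)^j .
\]
By \eqref{par},
\[
\rho^{-1}(d_0\rho^2)^{1/4}=\sqrt2\,d_0^{3/4}s^{-1/2}\le\sqrt2\,s^{1-10.5a},\qquad N^{1/4}/p\le8s^{1-11.5a}.
\]
Hence $d_0A_j+NB_j\le W^j$ for $1\le j\le D$, where $W=CDs^{1-10.5a}$.

Up to degree $D$, the series in Proposition \ref{p:herm} is therefore dominated coefficientwise by $\exp\{W\zeta/(1-W\zeta)\}$. Since $e^x$ is dominated by $1/(1-x)$, it is also dominated by $(1-W\zeta)/(1-2W\zeta)$. So $c_k\le(2W)^k$. Finally,
\[
2W\sqrt{D/m}\le Cs^{1.5a+(1-10.5a)-(1-8a)}=Cs^{-a},
\]
and summing the geometric series proves the theorem. \qed

\subsubsection{Proof of Theorem \ref{t:main}}
Under $\QQ$, the test returns ``null'' with high probability by Proposition \ref{p:embed}, whatever the estimator outputs. We now work under $\PP$.

In case (a), condition on $(A,u)$ as in Proposition \ref{p:embed}, and put $x_i=F\bar z_i+(I-\Pi)\omega_i$. These vectors are i.i.d.\ $N(0,\Sigma)$. Since $\Pi\beta^*=\beta^*$, we have $y_i=x_i^\top\beta^*+\xi_i$ with independent Gaussian noise. Also $\kappa\le1+\Lambda/2\le5\Lambda/6$. So this model belongs to $\mc G(\Lambda)$ for large $s$. The output $(X_i,Y_i)$ differs from $(x_i,y_i)$ only if $t_i\ne t_i^\circ$, which has probability at most $\eps/4$.

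In case (b), condition on the instance. By Proposition \ref{p:res}, each output can be coupled with a sample of a model in $\mc H_q(9/\eps,\sigma)$ so that the two differ with probability at most $\eps/2$.

In both cases, the number of altered samples is dominated by a binomial variable with mean $o/2$. Since $o\ge s^{1-a}$, it is at most $o$ with high probability. The estimator therefore gives $\|\hat\beta-\beta^*\|_2\le\mu/8$ with probability at least $0.6$ for large $s$. In case (b) this uses $\mu/8\ge1/10$.

Because $T_s(\hat\beta)$ is a nearest $s$-sparse vector to $\hat\beta$, we then have $\|T_s(\hat\beta)-\beta^*\|_2\le\mu/4$. By Proposition \ref{p:embed}(i),
\[
\|\Pi\,T_s(\hat\beta)\|_2\ge(3/4-\eta_s)\mu>\tfrac12(5/4+\eta_s)\mu\ge\tfrac12\|T_s(\hat\beta)\|_2 ,
\]
so the test returns ``planted''. Apart from the estimator, the test takes polynomial time, and $1/(1-\mu^2)$ is polynomially bounded in both cases. \qed

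\subsubsection{Proof of Theorem \ref{t:up}}
Let $\psi=\sqrt s\,\gamma+\eps^{3/4}$, and for $r\le\lambda_o/(6K^2)$ let $R=5\sqrt s\,r/\lambda_\Sigma$. The condition on $n$ gives $\gamma^{1/4}\sqrt s\le1$. By Propositions \ref{p:filter} and \ref{p:loss}, there is a constant $C_2$, independent of $r$, such that with probability at least $1-\delta$,
\begin{align}\label{basic}
\frac1n\sum_iw_i\ell_v(X_i,Y_i)\ge\frac{\|v\|_\Sigma^2}{4\lambda_o}-C_2\psi r
\end{align}
on the set $\mc V=\{v:\|v\|_\Sigma\le r,\ \|v\|_1\le R\}$. Choose $r=8C_2\lambda_o\psi$ and $\lambda_s=2C_2\psi r/R$. If the constant in the theorem is large enough, then $r\le\lambda_o/(6K^2)$.

Suppose that $\hat\beta-\beta^*\notin\mc V$. By convexity, there is a point $v$ on the boundary of $\mc V$ such that the penalized objective at $\beta^*+v$ is no larger than at $\beta^*$. Let $J$ be the support of $\beta^*$. Then
\[
\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v\|_1-2\|v_J\|_1,\qquad\|v_J\|_1\le\sqrt s\,r/\lambda_\Sigma=R/5.
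\]
Together with \eqref{basic}, this gives
\[
\frac{\|v\|_\Sigma^2}{4\lambda_o}+\lambda_s\|v\|_1\le0.9\lambda_sR .
\]
This is impossible if $\|v\|_1=R$. It is also impossible if $\|v\|_\Sigma=r$, because $r^2/(4\lambda_o)=\lambda_sR$. Hence $\|\hat\beta-\beta^*\|_\Sigma\le r$. \qed

\subsubsection{Proof of Theorem \ref{t:sq}}
We use iterative hard thresholding with robust gradients, as in \cite{LSLC}. Let $\Delta$ be the error bound of Proposition \ref{p:sq}. If $\Delta>1/2$, return zero. Otherwise, start from $\beta=0$ and iterate $\beta'=T_s(\beta+\hat g)$.

Let $J$ be the union of the supports of $\beta$, $\beta'$ and $\beta^*$. By \eqref{rip}, $\|\Sigma_{JJ}-I\|_\op\le1/4$. Hence
\[
\|\beta'-\beta^*\|_2\le2\|(\beta+\hat g-\beta^*)_J\|_2\le\tfrac12\|\beta-\beta^*\|_2+2\Delta .
\]
The iterates stay within distance $2$ of $\beta^*$. After $\lceil\log_2s\rceil$ steps, the error is at most $2/s+4\Delta\le C\sqrt\eps\log d$. \qed

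\section{Proofs}\label{sec:proofs}
We use two standard facts about a $k\times l$ matrix $Z$ with independent $N(0,1)$ entries \cite{Ver,BLM}. First, if $k\ge l$, then with probability at least $1-2e^{-t^2/2}$,
\begin{align}\label{sv}
\text{every singular value of $Z$ lies within $\sqrt l+t$ of $\sqrt k$.}
\end{align}
Second, for $2\le r\le8$, Chevet's inequality and Gaussian concentration give, with probability at least $1-e^{-t^2/2}$,
\begin{align}\label{chevet}
\sup_{\|v\|_2=1}\|Zv\|_r\le\sqrt l+2k^{1/r}+t .
\end{align}

\subsection{Proof of Proposition \ref{p:mm}}
Let $|\alpha|\le1$ and $M=1/p\ge8$. From \eqref{quad}, $r_+r_-=-M$, $r_++r_-=\alpha(M-1)$ and $Q(\alpha)=-M-\alpha^2(M-2)<0$. In particular, $r_-<\alpha<r_+$. By Lagrange interpolation, the weights with total mass one, mean zero and variance one are
\[
\pi_\alpha=\frac{M-1}{M+\alpha^2(M-2)},\qquad\pi_\pm=\frac{1+\alpha r_\mp}{(r_\pm-\alpha)(r_\pm-r_\mp)} .
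\]
The denominators are positive. The numbers $1+\alpha r_\pm$ have a positive sum and the product $1-\alpha^2\ge0$, so both are non-negative. Thus the law exists. Taking expectations in
\[
0=(U-\alpha)Q(U)=U^3-\alpha MU^2+\{\alpha^2(M-1)-M\}U+\alpha M
\]
shows that $\E[U^3\mid y]=0$. Furthermore, $1-\pi_\alpha\le p+\alpha^2$, and
\[
|U|\le\sqrt M+|\alpha|M=(1+|y|)/\sqrt p .
\]
The conditional probability of $U\ne\alpha$ is trivially at most $p+\alpha^2$ when $|\alpha|>1$ too. Hence $t\ne t^\circ$ with probability at most $p+\E\alpha^2=2p$.

The pair $(t^\circ,y)$ is Gaussian. By \eqref{kappa}, $\mathrm{Var}\,t^\circ=1-\theta(1-p)=1/\kappa$ and $\mathrm{Cov}(\sqrt\kappa\,t^\circ,y)=\sqrt{\kappa\theta p}=\mu$. This proves the independence statement.

The recurrence $\sqrt{j+1}\,\phi_{j+1}(x)=x\phi_j(x)-\sqrt j\,\phi_{j-1}(x)$ gives $|\phi_j(x)|\le(1+|x|)^j$ by induction. We also have $\E[\phi_j(t)\mid y]=\theta^{j/2}\E[\phi_j(U)\mid y]$. This vanishes if $1\le j\le3$, and for all $j\ge1$ if $|\alpha|>1$. For $j\ge4$, it follows that
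\[
B_j\le(4/p)^j\,\E(1+|y|)^{2j}\le(Cj/p)^j .
\]
Finally, $b_1$ is symmetric with variance one, so $A_1=A_2=A_3=0$. For $j\ge4$,
\[
|\E\phi_j(b_1)|\le1+\rho^{1-j/2}\,\E(1+|g|)^j\le\rho\,(Cj/\rho)^{j/2},
\]
which is the bound on $A_j$. \qed

\subsection{Proof of Proposition \ref{p:herm}}
For a multi-index $\iota\in\{0,1,\dots\}^m$, let $\phi_\iota$ be the corresponding product of Hermite polynomials. Let $z=tu+(I-uu^\top)g$ with $g\sim N(0,I_m)$. Then
\[
\E_g\exp(v^\top z-\|v\|_2^2/2)=\exp\{t\,v^\top u-(v^\top u)^2/2\}.
\]
Comparing the coefficients of $v^\iota$ gives
\begin{align}\label{herm}
\E_g\phi_\iota(z)=\sqrt{|\iota|!/\iota!}\ u^\iota\,\phi_{|\iota|}(t).
\end{align}

Write $f=\sum_{\boldsymbol\iota}f_{\boldsymbol\iota}(y)\phi_{\boldsymbol\iota}$, where $y=(y_1,\dots,y_N)$, and $\boldsymbol\iota$ assigns a multi-index to each of the $d_0+N$ vectors, with total degree at most $D$. Let $e_{\boldsymbol\iota}(y)=\E_\PP[\phi_{\boldsymbol\iota}\mid y]$. The law of $y$ is the same under $\PP$ and $\QQ$, so
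\[
\E_\PP f-\E_\QQ f=\sum_{\boldsymbol\iota\ne0}\E f_{\boldsymbol\iota}e_{\boldsymbol\iota},\qquad\sum_{\boldsymbol\iota\ne0}\E f_{\boldsymbol\iota}^2\le\mathrm{Var}_\QQ f .
\]
Given $(u,y)$, the $d_0+N$ vectors are independent, and $u$ is independent of $y$. Express $e_{\boldsymbol\iota}^2$ using an independent copy $u'$ of $u$, and apply \eqref{herm} and the multinomial theorem to each vector. This gives
\[
\sum_{|\boldsymbol\iota|=k}\E e_{\boldsymbol\iota}^2=c_k\,\E(u^\top u')^k\le c_k(k/m)^{k/2}.
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{p:embed}}
Let $G$ be a standard Gaussian matrix with $d_0$ rows and at most $m$ columns, padded with zero rows. Note that $s\log d_0\ll m\ll d_0$. By \eqref{sv} and a union bound over supports, with high probability,
\begin{align}\label{G}
\|G^\top G/d_0-I\|_\op\to0,\qquad\|G^\top w\|_2\le3\sqrt m\,\|w\|_2\quad\text{for all $4s$-sparse }w .
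\end{align}
Under $\QQ$, we take $G=A$ and obtain $\|\Pi w\|_2^2\le10(m/d_0)\|w\|_2^2$. This proves the first assertion.

Now work under $\PP$. A common rotation of all $a_j$ and $z_i$ changes neither $\Pi$ nor $Bz_i$. We may therefore assume that $u$ is the first coordinate vector. Then $A=[\,b\ \ G\,]$, where $G$ is as above and independent of $b$. The expected support size of $b$ is $s/2$, and $\|b\|_2^2/d_0$ has mean one and variance at most $6/s$. So, with high probability, $b$ is $s$-sparse and $\|b\|_2^2/d_0\to1$.

Let $v=b/\|b\|_2$ and $G_1=(I-vv^\top)G$, and let $\Pi_1$ project onto the column space of $G_1$. Then $\Pi=vv^\top+\Pi_1$. Let $b'$ be the component of $b$ orthogonal to the columns of $G$. By \eqref{G},
\begin{align}\label{G1}
\|G_1^\top G_1/d_0-I\|_\op\to0,\qquad\|b-b'\|_2\le4\sqrt{m/d_0}\,\|b\|_2 .
\end{align}
We have
\[
A(A^\top A)^{-1}=\big[\ b'/\|b'\|_2^2\quad G_1(G_1^\top G_1)^{-1}\ \big],
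\]
because the columns on the right lie in the column space of $A$, and multiplying by $A^\top$ gives the identity. Define
\[
F=\big[\ \sqrt{d_0}\,b'/\|b'\|_2^2\quad\sqrt{\kappa d_0}\,G_1(G_1^\top G_1)^{-1}\ \big],\qquad\beta^*=\mu b/\sqrt{d_0}.
\]
Property (i) is immediate.

Let $\bar z_i$ be $z_i$ with its first coordinate $t_i$ replaced by $\sqrt\kappa\,t_i^\circ$. Then $Bz_i=F\bar z_i$ if $t_i=t_i^\circ$. Since $F^\top\beta^*=\mu u$, we have $(F\bar z_i)^\top\beta^*=\mu\sqrt\kappa\,t_i^\circ$. So (iii) follows from Proposition \ref{p:mm}.

For (ii), write
\[
\Sigma=I-\Pi_1+\kappa d_0\,G_1(G_1^\top G_1)^{-2}G_1^\top+\Big(d_0\frac{b'b'^\top}{\|b'\|_2^4}-vv^\top\Big).
\]
By \eqref{G1}, the last term tends to zero in operator norm, and the non-zero eigenvalues of $d_0G_1(G_1^\top G_1)^{-2}G_1^\top$ tend to one. Thus, for some $\eta_s'\to0$,
\[
(1-\eta_s')\Sigma_0\preceq\Sigma\preceq(1+\eta_s')\Sigma_0,\qquad\Sigma_0=I+(\kappa-1)\Pi_1 .
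\]
If $w$ is a $3s$-sparse unit vector, then $(I-vv^\top)w$ is $4s$-sparse. Hence $\|G_1^\top w\|_2\le3\sqrt m$ by \eqref{G}, and
\[
(\kappa-1)\,w^\top\Pi_1w\le10\kappa m/d_0\le Cs^{-a}.
\]
This proves (ii). \qed

\subsection{Proof of Proposition \ref{p:res}}
Condition on $(A,u)$ as in Proposition \ref{p:embed}, and let $Z$ be the $N\times m$ standard Gaussian matrix with rows $\bar z_i^\top$. Given $Z$, define the clean model by
\[
x=eF\bar z_J+(I-\Pi)\omega,\qquad y=x^\top\beta^*+\sigma g'',
\]
where $e,J,\omega,g''$ are as in RESAMPLE.

If $t_J=t_J^\circ$, the output of RESAMPLE is $(x,y+e\xi_J)$. The total variation distance between the two laws is therefore at most
\[
\frac1N\#\{i:t_i\ne t_i^\circ\}+\frac1N\sum_{i=1}^N\frac{|\xi_i|}{\sigma}.
\]
Since $Np\to\infty$ and $\xi_i\sim N(0,\sigma^2p^2)$, this is at most $3p+p$ with high probability.

The vector $x$ is symmetric, with covariance $\Sigma'=F(Z^\top Z/N)F^\top+I-\Pi$. As $N\gg m$, \eqref{sv} shows that $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\to I$ in operator norm. Since $\kappa\le8/\eps$, the matrix $\Sigma'$ satisfies \eqref{rip} and $\|\Sigma'\|_\op\le9/\eps$ for large $s$.

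It remains to check the moments. Let $E\subset\R^m$ be a fixed subspace with $\dim E\le N^{2/r}$. By \eqref{chevet}, with probability at least $1-\exp(-N^{2/r}/2)$,
\[
\|Zv\|_r\le4N^{1/r}\|v\|_2\quad\text{for all }v\in E .
\]
We apply this in three cases.
\begin{itemize}
\item For $r=q$, take $E=\R^m$, noting that $m\le N^{2/q}$.
\item For $r=4$, take the images under $F^\top$ of the at most $d^{3s}$ coordinate subspaces of dimension $3s$. The union bound applies because $\sqrt N\gg s\log d$.
\item For $r=8$, take the images of the $d$ coordinate axes.
\end{itemize}
For each pair $(r,w)$ in the definition of $\mc H_q$, we obtain, for large $s$,
\[
\|x^\top w\|_{L_r}\le4\|F^\top w\|_2+2\|(I-\Pi)w\|_2\le\sqrt{20}\,\|w\|_\Sigma\le5\|w\|_{\Sigma'} .
\]
Hence the model belongs to $\mc H_q(9/\eps,\sigma)$. \qed

\subsection{Proof of Proposition \ref{p:filter}}
Each update sets at least one positive weight to zero, so there are at most $n$ updates.

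Let $S(v)=n^{-1}\sum_i(\tilde x_i^\top v)^2$ and $M(v)=n^{-1}\sum_i(\tilde x_i^\top v)^4$ be computed from the clean samples. A product of two or four clipped coordinates has bounded variance and absolute value at most $\tau^4=1/\gamma$. By the Cauchy--Schwarz and Markov inequalities, clipping changes its mean by at most $C\tau^{-4}=C\gamma$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, every entry of the coefficient tensors of $S-\|v\|_\Sigma^2$ and $M-\E(x_i^\top v)^4$ is at most $C\gamma$ in absolute value. The entries of $\Sigma$ are bounded, so the same holds for $S^2-\|v\|_\Sigma^4$. On this event, Assumption \ref{a:up}(i) yields
\begin{align}\label{clean}
\mc L(M)\le K^4\mc L(S^2)+C_1\gamma\quad(\mc L\in\mathfrak L),\qquad S(v)^2+M(v)\le C\big(\|v\|_\Sigma^4+\gamma\|v\|_1^4\big).
\end{align}

We claim that the filter preserves the inequality
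\begin{align}\label{inv}
\sum_{i\in\mc I}(1-w_i)\le\sum_{i\in\mc O}(1-w_i).
\end{align}
Assume \eqref{inv}. Put $\bar w_i=1-w_i$ for $i\in\mc I$ and $\bar w_i=1$ for $i\in\mc O$, so that $\sum_i\bar w_i\le2o$. Split $S=S'+S''$, where $S''=n^{-1}\sum_i\bar w_i(\tilde x_i^\top v)^2$.

The form $S_w^2-S'^2$ is a non-negative combination of squares of quadratic forms. So is $2\eps M-S''^2$, because $l_1^4+l_2^4-2l_1^2l_2^2$ is a square for linear forms $l_1,l_2$. Therefore
\[
\mc L(S^2)\le2\mc L(S'^2)+2\mc L(S''^2)\le2\mc L(S_w^2)+4\eps\mc L(M).
\]
Substituting this into \eqref{clean} and using $4K^4\eps\le1/2$, we obtain
\[
\mc L(M)\le4K^4\mc L(S_w^2)+2C_1\gamma .
\]
Whenever an update is made, it follows that
\[
\frac1n\sum_{i\in\mc I}w_if_i\le\mc L(M)<\frac12\mc L(M_w)=\frac1{2n}\sum_{i=1}^nw_if_i .
\]
The update thus removes more weight from $\mc O$ than from $\mc I$, which proves the claim.

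Evaluation at a point of the unit $\ell_1$ ball belongs to $\mathfrak L$. Hence, at termination,
\[
M_w(v)\le8K^4S_w(v)^2+5C_1\gamma\|v\|_1^4\quad\text{for all }v.
\]
By the Cauchy--Schwarz inequality on $\mc O$, $S_w\le S+\sqrt{\eps M_w}$. Since $16K^4\eps\le1/2$, these two inequalities give
\[
M_w(v)\le32K^4S(v)^2+10C_1\gamma\|v\|_1^4 .
\]
Finally, $|\ell_v(x,y)|\le|\tilde x^\top v|$. By H\"older's inequality, the quantity in the proposition is at most
\[
\frac1n\sum_{i\in\mc O}w_i|\tilde X_i^\top v|+\frac1n\sum_{i=1}^n\bar w_i|\tilde x_i^\top v|\le\eps^{3/4}M_w(v)^{1/4}+(2\eps)^{3/4}M(v)^{1/4}.
\]
The result follows from \eqref{clean}. \qed

\subsection{Proof of Proposition \ref{p:loss}}
The function $\ell_v$ is $1$-Lipschitz in $\tilde x^\top v$ and vanishes when $\tilde x^\top v=0$. For $\|v\|_1\le R$, we have $|\ell_v|\le\tau R$ and $\E\ell_v^2\le\nu^2R^2$. Let $e_i$ be independent uniform signs. Symmetrization, contraction and Bernstein's maximal inequality \cite{BLM} give
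\[
\E\sup_{\|v\|_1\le R}\Big|\frac1n\sum_i\ell_v(x_i,y_i)-\E\ell_v\Big|\le4R\,\E\Big\|\frac1n\sum_ie_i\tilde x_i\Big\|_\infty\le CR(\gamma+\tau\gamma^2)\le CR\gamma .
\]
By Bousquet's inequality \cite{BLM}, the supremum itself is at most $CR\gamma$ with probability at least $1-\delta/2$.

Let $\ell_v^0=\lambda_oH((\xi-x^\top v)/\lambda_o)-\lambda_oH(\xi/\lambda_o)$ be the loss increment without clipping. Following \cite{LN}, we isolate the event $\mc E$ that a coordinate in the support of $\beta^*$ is clipped. Its probability is at most $s\nu^8\tau^{-8}=s\nu^8\gamma^2$. Outside $\mc E$, we have $y-\tilde x^\top\beta^*=\xi$. Hence
\[
\E|\ell_v-\ell_v^0|\le\E|(x-\tilde x)^\top v|+2\E|x^\top v|1_{\mc E}\le\nu^8\tau^{-7}R+2\nu^4\gamma\sqrt s\,r\le C\gamma(R+\sqrt s\,r).
\]

It remains to bound $\E\ell_v^0$ from below. The term linear in $v$ has mean zero by Assumption \ref{a:up}(ii). Let $\mc F=\{|\xi|\le\lambda_o/2,\ |x^\top v|\le\lambda_o/2\}$. By Markov's inequality, its complement has probability at most $2\sigma/\lambda_o+4r^2/\lambda_o^2\le1/(4K^4)$. The loss $H$ is convex and equals $t^2/2$ on $[-1,1]$. By the Cauchy--Schwarz inequality and the kurtosis bound,
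\[
\E\ell_v^0\ge\frac{\E(x^\top v)^21_{\mc F}}{2\lambda_o}\ge\frac{\|v\|_\Sigma^2}{2\lambda_o}\Big(1-K^2\cdot\frac1{2K^2}\Big)=\frac{\|v\|_\Sigma^2}{4\lambda_o}.
\]
Combining the three estimates proves the proposition. \qed

\subsection{Proof of Proposition \ref{p:sq}}
Let $P_0$ be the clean model, and let $R^2=C_0\log d$ for a large numerical constant $C_0$. Start with $\mc S=\{x:\|x\|_\infty\le R\}$.

With $d^2$ queries, estimate $\E_P1_{\mc S}xx^\top$ entrywise to within $R^2/(3s)$. This estimates $\E_P1_{\mc S}(v^\top x)^2$ to within $R^2$ for every $3s$-sparse unit vector $v$. Search exhaustively for such a $v$ whose estimate exceeds $3R^2$. If there is one, remove $\{|v^\top x|>R\}$ from $\mc S$ and repeat.

For such a $v$, the true value exceeds $2R^2$, while $(v^\top x)^2\le3sR^2$ on $\mc S$. Each round therefore removes $P$-mass at least $1/(3s)$, and there are at most $3s$ rounds. At the end,
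\begin{align}\label{sqend}
\E_P1_{\mc S}(v^\top x)^2\le4R^2\quad\text{for all $3s$-sparse unit vectors }v .
\end{align}

Given $\beta$, let $\Gamma=1_{\mc S}\,x\,R\,h((y-x^\top\beta)/R)$. With $d$ queries, obtain $\hat g$ such that $\|\hat g-\E_P\Gamma\|_\infty\le R^2/(3s)$. Fix a $3s$-sparse unit vector $v$. Then
\[
|v^\top(\hat g-\E_P\Gamma)|\le R^2/\sqrt{3s}\le R^2\sqrt\eps .
\]
The measure $|P-P_0|$ has mass at most $2\eps$ and is dominated by $P+P_0$. By the Cauchy--Schwarz inequality, \eqref{sqend} and \eqref{rip},
\[
|v^\top(\E_P\Gamma-\E_{P_0}\Gamma)|\le R\sqrt{2\eps(4R^2+5/4)}\le CR^2\sqrt\eps .
\]
Under $P_0$, the residual $y-x^\top\beta$ is a centered Gaussian with variance at most $6$. So is each of the at most $d+3s$ linear forms that define $\mc S$. Hence $\Gamma=x(y-x^\top\beta)$ outside an event of probability at most $2(d+3s+1)e^{-R^2/12}\le\eps$. Since $\E_{P_0}x(y-x^\top\beta)=\Sigma(\beta^*-\beta)$, the Cauchy--Schwarz inequality gives
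\[
|v^\top\{\E_{P_0}\Gamma-\Sigma(\beta^*-\beta)\}|\le C\sqrt\eps .
\]
Adding the three bounds proves the proposition. \qed

\end{document}
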